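# How Large Can a Preference Domain Be if Ex-ante and Ex-post Efficiency Coincide on Every Feasible Set?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many preferences over $m$ outcomes a domain can contain if ex-ante and ex-post efficiency must coincide at every $n$-agent profile and on every feasible set. The single-peaked domain has this property and contains $2^{m-1}$ rankings. For $n\ge4$, we show that the maximum is $2^{\Theta(m)}$, so only the base of the exponent can be improved. For $n=3$, the maximum is $\alpha(m)^{(1+o(1))m}$, where $\alpha$ is the inverse Ackermann function. The lower bound comes from a new class of domains, generated by Davenport–Schinzel sequences, on which the two notions of efficiency coincide for three agents.

## 1 Introduction

A group that cannot agree on an outcome can settle the matter by a lottery over Pareto optimal outcomes. Such a lottery is ex-post efficient. It need not be ex-ante efficient, because another lottery may be better for everybody in the sense of stochastic dominance. A designer who randomizes for the sake of fairness would like to know which assumptions on preferences exclude this loss.

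Echenique, Root and Sandomirskiy (2022, Proposition 4), henceforth ERS, show that single-peakedness is such an assumption, for any number of agents. A single-peaked ranking stays single-peaked when outcomes are removed, so their conclusion holds whichever outcomes turn out to be feasible. The assumption is strong, however: it admits only $2^{m-1}$ of the $m!$ rankings of $m$ outcomes. How much more diversity is compatible with the same conclusion?

The answer depends on the number of agents. With two agents, no restriction is needed (Aziz et al., 2018). With three, some restriction is necessary.

**Example 1** (ERS, Example 1, relabeled). Three agents rank six outcomes, from best to worst, as
$$123456,\qquad 365214,\qquad 541632.$$
All outcomes are Pareto optimal. Every agent has the odd outcomes in first, third and fifth place. Hence the uniform lottery over the even outcomes is dominated by the uniform lottery over the odd ones.

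The next example introduces the kind of restriction that we will use.

**Example 2.** Suppose that each outcome has two possible utility levels, all levels are distinct, and each agent assigns to each outcome one of its two levels. For instance, let outcome $x\in\{1,2,3,4\}$ be worth either $9-x$ or $5-x$. Four agents may then have the rankings
$$1324,\qquad 2314,\qquad 1423,\qquad 2413.$$
This is the four-agent profile of ERS (Section 7). All outcomes are Pareto optimal, but a coin flip between $3$ and $4$ is dominated by a coin flip between $1$ and $2$. We will see that with three agents, two levels per outcome never produce such a failure, however many outcomes there are.

In fact, with three agents an outcome may have any number of levels, provided that the levels of no two outcomes interlace in the pattern $a,b,a,b,a$. This is the condition that defines Davenport–Schinzel sequences of order three. It yields domains of super-exponential size, and we show that no domain is much larger.

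Let $f_n(m)$ be the largest size of a domain of preferences over $m$ outcomes such that ex-ante and ex-post efficiency coincide for every $n$-agent profile from the domain and every feasible set. Let $\alpha$ be the inverse Ackermann function.

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for all $m$,*
$$2^{m-1}\le f_n(m)\le C^m\qquad\text{for every } n\ge4,$$
*and*
$$\big(c\,\alpha(m)\big)^m\le f_3(m)\le\Big(C\,\alpha(m)\ln^2\big(2\alpha(m)\big)\Big)^m.$$
*The upper bounds allow indifferences. The lower bounds use only strict preferences.*

With four or more agents, then, the size of the single-peaked domain is optimal up to the base of the exponent. With three agents, $f_3(m)^{1/m}$ tends to infinity, but only as $\alpha(m)^{1+o(1)}$. These are statements about growth rates. We do not determine the best base for $n\ge4$, or whether the logarithmic factor is needed for $n=3$.

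Robustness to the feasible set matters. If only the full set of outcomes is considered, the $(m-1)!$ rankings with a common best outcome qualify for a trivial reason. Section 5 shows that, for strict preferences and at least three agents, this trivial domain is then optimal up to a constant factor.

### 1.1 Related Literature

Bogomolnaia and Moulin (2001) drew attention to the gap between the two notions of efficiency under ordinal preferences. Carroll (2010) and Aziz et al. (2015) describe the ex-ante efficient lotteries of a given profile. Aziz et al. (2018) find the numbers of agents and outcomes at which the notions can differ, and Duddy (2015) treats dichotomous preferences. ERS prove the single-peaked result and characterize the strict profiles at which the notions coincide by forbidden "ballot-counting" subprofiles. For strict preferences, Theorem 1 addresses the extremal problem for these subprofiles. We know of no earlier work on that problem.

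The analogous problem for majority cycles concerns the size of Condorcet domains (Fishburn, 1997). Raz (2000) proves that a set of rankings has at most exponential size if no three outcomes appear in all six orders. Cibulka and Kynčl (2012) replace three by any fixed number and show that the inverse Ackermann function then enters the answer. Their paper is technically the closest to ours. We take from it the idea of generating many rankings from a Davenport–Schinzel sequence. We take from both papers the strategy of gradually reducing the ranks available to each outcome.

These results do not imply Theorem 1. Our domains may contain all orders of three outcomes and, with three agents, all orders of five. Combined with Examples 1 and 2, the theorem of Cibulka and Kynčl bounds strict domains by $\alpha(m)^{(4+o(1))m}$ for $n\ge4$ and by $2^{O(m\alpha(m)\log\alpha(m))}$ for $n=3$. Theorem 1 improves both bounds. For the lower bound, excluding the two examples is not enough: all three-agent ballot-counting subprofiles, of every size, must be excluded at once. Theorem 2 does this and is our main contribution.

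The upper bounds also use the interval-chain theorem of Alon et al. (2008) and adapt a covering argument of Alon et al. (2021). Our reduction to monotone tiers parallels the reduction to binary formations in Geneson et al. (2014).

## 2 Preliminaries

Let $X$ be a set of $m$ outcomes, and write $[k]=\{1,\dots,k\}$. A *preference* is a weak order on $X$, a *ranking* is a strict preference, and a *domain* is a set of preferences.

Fix a profile $(\succeq_i)_{i\in[n]}$ and a nonempty *feasible set* $Y\subseteq X$. An *upper contour set* of agent $i$ is a set $\{y\in Y:y\succeq_i x\}$ with $x\in Y$. A lottery $q$ over $Y$ *dominates* a lottery $p$ if $q(U)\ge p(U)$ for every upper contour set $U$ of every agent, with at least one strict inequality. An outcome is *Pareto optimal* if no outcome in $Y$ dominates it. A lottery is *ex-post efficient* if its support consists of Pareto optimal outcomes. It is *ex-ante efficient* if no lottery over $Y$ dominates it. Every ex-ante efficient lottery is ex-post efficient.

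**Definition 1.** A domain $D$ is an *$n$-agent equivalence domain* if, for every profile in $D^n$ and every feasible set, all ex-post efficient lotteries are ex-ante efficient.

Thus $f_n(m)$ is the largest size of an $n$-agent equivalence domain. Duplicating an agent affects neither notion of efficiency, so $f_{n+1}(m)\le f_n(m)$.

We need one direction of Criterion 1(e) of ERS. For weights $\gamma$, write $\gamma(U)=\sum_{x\in U}\gamma_x$.

**Lemma 1.** *Suppose that, for a strict profile and some feasible set, an ex-post efficient lottery is not ex-ante efficient. Then there are a nonempty set $S\subseteq X$ and weights $\gamma_x\neq0$, $x\in S$, such that:*

1. *for any distinct $x,y\in S$, some agent prefers $x$ to $y$;*
2. *$\gamma(S)=0$, and $\gamma(U)\ge0$ for every upper contour set $U$ of the profile restricted to $S$.*

*Proof.* Let $q$ dominate an ex-post efficient lottery $p$. Move the mass that $q$ puts on each dominated outcome to a Pareto optimal outcome that dominates it. The resulting lottery $q'$ still dominates $p$. Take $\gamma=q'-p$ and let $S$ be its support. Property 1 holds because preferences are strict and all outcomes in $S$ are Pareto optimal. ∎

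We define $\alpha$ as in Nivasch (2010). Let $\alpha_1(x)=\lceil x/2\rceil$. For $k\ge2$, let $\alpha_k(x)$ be the number of times that $\alpha_{k-1}$ must be applied, starting from $x$, to reach a value at most $1$. Then $\alpha(x)=\min\{k\ge1:\alpha_k(x)\le3\}$. This function is nondecreasing and unbounded, and $\alpha(2m)=O(\alpha(m))$.

## 3 Davenport–Schinzel domains

Give each outcome a finite nonempty set of possible utility levels, with no level shared by two outcomes. List all levels from highest to lowest, and replace each by the name of its outcome. This produces a word $w$ over the alphabet $X$. Choosing one level for each outcome amounts to choosing one occurrence of each letter.

**Definition 2.** The domain $D(w)$ consists of the rankings of $X$ that, written from best to worst, are subsequences of $w$. The word $w$ is *$ababa$-free* if it has no subsequence $a,b,a,b,a$ with $a\ne b$.

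Subsequences need not be contiguous. Any word in which each letter occurs twice is $ababa$-free. The numerical part of Example 2 corresponds to $w=12341234$.

**Theorem 2.** *If $w$ is $ababa$-free, then $D(w)$ is a three-agent equivalence domain.*

The proof is in Section 6.1. It finds a point of the word that each relevant outcome straddles. The outcomes then fall into six classes, according to which agents place them before this point. The absence of $ababa$ forces each class to be nested around the point, and this nesting is incompatible with the weights of Lemma 1.

*Remark.* Neither hypothesis can be relaxed by one step. Example 2 shows that the theorem fails for four agents. It also fails if only $ababab$ is forbidden. Indeed, concatenate the three rankings of Example 1. A subsequence $ababab$ would require all three agents to prefer $a$ to $b$, so there is none.

Some of these domains are much larger than the single-peaked domain.

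**Proposition 1.** *There is $c>0$ such that, for every $m$, some $ababa$-free word $w$ on $m$ letters satisfies $|D(w)|\ge(c\,\alpha(m))^m$.*

This follows from the existence of long Davenport–Schinzel sequences; see Section 6.2.

## 4 Upper bounds for arbitrary domains

We now show that a large domain must let agents sort some set of outcomes freely into a few tiers, and that this freedom separates the two notions of efficiency.

**Definition 3.** A domain $D$ *$s$-shatters* a set $Y\subseteq X$ if, for every map $\varphi:Y\to[s]$, some preference in $D$ has $x\succ y$ for all $x,y\in Y$ with $\varphi(x)<\varphi(y)$.

Nothing is required within a tier. Comparisons there may include indifferences and may depend on $\varphi$.

**Proposition 2.** *There is an integer $r$ such that no four-agent equivalence domain $3$-shatters a set of $r$ outcomes, and no three-agent equivalence domain $4$-shatters a set of $r$ outcomes.*

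**Proposition 3.** *For every $r$ there is a constant $C$ such that, for any domain $D$ over $m$ outcomes:*

1. *if $D$ $3$-shatters no set of $r$ outcomes, then $|D|\le C^m$;*
2. *if $D$ $4$-shatters no set of $r$ outcomes, then $|D|\le\big(C\alpha(m)\ln^2(2\alpha(m))\big)^m$.*

These propositions are proved in Sections 6.3 and 6.4.

*Proof of Theorem 1.* The upper bounds follow from Propositions 2 and 3, together with $f_n(m)\le f_4(m)$ for $n\ge4$. The lower bound for $n=3$ follows from Theorem 2 and Proposition 1. For any $n$, the $2^{m-1}$ rankings that are single-peaked on a fixed axis form an equivalence domain, by Proposition 4 of ERS applied to each feasible set. ∎

## 5 A fixed feasible set

Suppose that equivalence is required only when all of $X$ is feasible. If all rankings in a domain have the same best outcome, that outcome is the only Pareto optimal one, and equivalence holds for any number of agents. This gives $(m-1)!$ rankings. With three or more agents, no strict domain does better by more than a constant factor.

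**Proposition 4.** *There is a constant $C$ such that every domain of more than $C\,(m-1)!$ rankings contains a three-agent profile at which, with feasible set $X$, some ex-post efficient lottery is not ex-ante efficient.*

The proof is in Section 6.5.

## 6 Proofs

### 6.1 Proof of Theorem 2

Suppose that the theorem fails, and take $S$ and $\gamma$ from Lemma 1. From now on, only outcomes in $S$ are considered.

**Positions.** For each agent $i\in\{1,2,3\}$, fix a copy of her ranking in $w$. Let $t_i(x)$ be the index of the occurrence of $x$ in this copy, plus $i/4$. We call $t_1(x),t_2(x),t_3(x)$ the *positions* of $x$. All positions are distinct, and $x\succ_i y$ if and only if $t_i(x)<t_i(y)$. No five increasing positions belong alternately to two different outcomes.

Property 1 of Lemma 1 gives $\min_i t_i(x)<\max_i t_i(y)$ for $x\neq y$, and this inequality is clear for $x=y$. Hence some point, which is not itself a position, lies strictly between the first and last positions of every outcome. Translate all positions so that this point is $0$.

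Each outcome now has exactly one negative position or exactly one positive position. So $S$ is partitioned into six *classes*, some of which may be empty:
$$E_i=\{x: t_i(x)\text{ is the only negative position of }x\},$$
$$F_i=\{x: t_i(x)\text{ is the only positive position of }x\}.$$
Let $x^-$ be the largest negative position of $x$, and $x^+$ its smallest positive position. Define a strict partial order by nesting of the intervals $(x^-,x^+)$:
$$x\sqsubset y\quad\Longleftrightarrow\quad y^-<x^-\ \text{ and }\ x^+<y^+.$$

Replacing $(t,\gamma)$ by $(-t,-\gamma)$ reverses all preferences. It preserves both properties in Lemma 1 because $\gamma(S)=0$ (compare Lemma 3 of ERS). It also preserves the absence of five-term alternations and the order $\sqsubset$, and it exchanges $E_i$ with $F_i$. We refer to this as *symmetry*.

**Three facts about nesting.**

**(a)** *If $x\in F_j$ and a position of another outcome $y$ lies between the two negative positions of $x$, then $x\sqsubset y$.*

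If $y$ also had a position in $(x^-,x^+)$, we would obtain the alternation $x,y,x,y,x$. So it has none, which means that $x\sqsubset y$.

**(b)** *Each class is totally ordered by $\sqsubset$.*

By symmetry, consider $x,y\in F_j$ with $y^-<x^-$. If $y^-$ lies between the negative positions of $x$, apply (a). Otherwise, both negative positions of $y$ precede both negative positions of $x$, so the two agents other than $j$ prefer $y$. Agent $j$ must then prefer $x$. This says that $x^+<y^+$, and again $x\sqsubset y$.

**(c)** *Let $x\in F_j$ and $y\in E_i$ with $i\ne j$. Then $x\succ_i y$ if and only if $y\sqsubset x$.*

If $y\sqsubset x$, then $t_i(x)\le x^-<y^-=t_i(y)$. Conversely, suppose that $x\succ_i y$. The third agent $k$ also prefers $x$, since $t_k(x)<0<t_k(y)$. So agent $j$ prefers $y$, and
$$y^+\le t_j(y)<t_j(x)=x^+.$$
In particular, $x\sqsubset y$ is false. By (a), $y^-$ does not lie between the negative positions of $x$. It exceeds one of them, namely $t_i(x)$, and so it exceeds both. Thus $y\sqsubset x$.

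Call a subset of a class an *outer segment* if it is upward closed in that class under $\sqsubset$, and an *inner segment* if it is downward closed. Segments may be empty.

**Step 1: outer segments of each $E_i$ have nonnegative weight, and outer segments of each $F_i$ have nonpositive weight.**

Let $O(y)$ consist of $y$ and all $z$ in the class of $y$ with $y\sqsubset z$. By (b), every nonempty outer segment has this form. If the claim fails, choose $y$ to be $\sqsubset$-maximal among the outcomes, in all six classes, for which $\gamma(O(y))$ has the wrong sign. By symmetry, assume that $y\in E_i$ and $\gamma(O(y))<0$.

Let $j,k$ be the other two agents. The outcomes with negative $t_i$ form the set
$$U_i=E_i\cup F_j\cup F_k.$$
This set contains the upper contour set $U=\{z:z\succeq_i y\}$. By (b), $U\cap E_i=O(y)$. By (c), $U\cap F_j=\{z\in F_j:y\sqsubset z\}$. The latter set is empty or equals $O(x)$ for some $x\in F_j$ with $y\sqsubset x$, so its weight is nonpositive by the choice of $y$. The same holds for $U\cap F_k$. Hence $\gamma(U)<0$, contrary to Lemma 1.

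**Step 2: $\gamma(U_i)=0$ for each $i$, and inner segments of each $F_i$ have nonnegative weight.**

Each $U_i$ is empty or an upper contour set, so $\gamma(U_i)\ge0$. An outcome in an $E$-class lies in one of $U_1,U_2,U_3$, and an outcome in an $F$-class lies in two. Therefore
$$\sum_i\gamma(U_i)=\gamma(S)+\sum_i\gamma(F_i)=\sum_i\gamma(F_i).$$
The terms on the left are nonnegative, and those on the right are nonpositive by Step 1. So all of them vanish. An inner segment of $F_i$ is the complement in $F_i$ of an outer segment, and thus has nonnegative weight.

**Step 3: a contradiction at an innermost outcome.**

Let $x$ be $\sqsubset$-minimal in $S$. By symmetry, assume that $x\in F_j$. Then $\{x\}$ is an inner segment and $\gamma_x\ne0$, so $\gamma_x>0$.

Let $i\ne j$ be the agent with $t_i(x)=x^-$, and let $k$ be the third agent. Put
$$W=\{z\in U_i:x\succeq_i z\}.$$
The set $U_i\setminus W$ is empty or an upper contour set of agent $i$. Since $\gamma(U_i)=0$, we have $\gamma(W)\le0$.

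We now identify $W$. By (c) and the minimality of $x$, it contains no outcome of $E_i$. For $z\in F_j\cup F_k$ with $z\neq x$, we claim that
$$z\in W\quad\Longleftrightarrow\quad z^->x^-.$$
If $z\in W$, then $z^-\ge t_i(z)>x^-$. If $z^->x^-$ and $z\notin W$, then $t_i(z)<x^-<z^-$. In that case (a) gives $z\sqsubset x$, which is impossible.

By (b), it follows that $W\cap F_j=\{x\}$ and that $W\cap F_k$ is an inner segment. Step 2 now gives $\gamma(W)\ge\gamma_x>0$, a contradiction. ∎

### 6.2 Proof of Proposition 1

Let $\lambda(m)$ be the maximum length of an $ababa$-free word on $m$ letters with no two equal adjacent letters. Hart and Sharir (1986) proved that $\lambda(m)=\Theta(m\alpha(m))$. Take such a word of length $\lambda(m)$ and put $d=\lfloor\lambda(m)/(2m)\rfloor$. We may assume that $d\ge1$, since finitely many values of $m$ can be handled by decreasing $c$. We apply two standard operations to this word (see Nivasch, 2010).

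First, cut the word after the first occurrence and after the last occurrence of each letter. This gives at most $2m$ blocks. We claim that no block repeats a letter. Otherwise, take a closest pair of equal letters $x$ in some block. Some $y\ne x$ occurs between them, exactly once. This occurrence does not end the block, so it is neither the first nor the last occurrence of $y$ in the word. We obtain the forbidden subsequence $y,x,y,x,y$.

Second, divide the occurrences of each letter, from left to right, into groups of $d$, and discard the remainder. There are at least $\lambda(m)/d-m\ge m$ groups. Keep $m$ of them, give each its own new letter, and delete everything else. The resulting word $w$ is $ababa$-free, because groups from the same old letter do not interlace, and any other alternation comes from one in the old word. Each letter of $w$ occurs $d$ times, and the blocks still have no repetitions.

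There are $d^m$ ways to select one occurrence of each letter. A selection is determined by the ranking it produces together with the number of selected occurrences in each block. These numbers can be chosen in at most $\binom{3m-1}{m}\le8^m$ ways. Hence $|D(w)|\ge(d/8)^m$. ∎

### 6.3 Proof of Proposition 2

We first make the comparisons within tiers regular. Given signs $\varepsilon\in\{+,-,0\}^s$ and a map $\psi:[6]\to[s]$, define a preference $\succeq^{\varepsilon,\psi}$ on $[6]$ as follows. Outcome $x$ is placed in tier $\psi(x)$, and earlier tiers are strictly better. Within tier $a$, smaller labels are better if $\varepsilon_a=+$, larger labels are better if $\varepsilon_a=-$, and all outcomes are tied if $\varepsilon_a=0$.

**Lemma 2.** *For every $s$ there is $r$ with the following property. If $D$ $s$-shatters a set of $r$ outcomes, then there are signs $\varepsilon$ and six outcomes, labeled $1,\dots,6$, such that the restriction of $D$ to these outcomes contains $\succeq^{\varepsilon,\psi}$ for every $\psi$.*

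*Proof.* By Ramsey's theorem, choose $h$ so that every coloring of the pairs in $[h]$ with $3^s$ colors has a monochromatic set of six elements.

Number the outcomes of the shattered set, and identify each six-element subset with $[6]$ in increasing order. Color the subset by the set of weak orders on $[6]$ that $D$ induces on it. The number of colors is an absolute constant. If $r$ is large, Ramsey's theorem gives a subset $H$ of $sh$ outcomes whose six-element subsets all have the same color $\mathcal P$.

Split $H$ into $h$ consecutive groups of size $s$, and let $y_{g,a}$ be the $a$th outcome of group $g$. Since $H$ is $s$-shattered, some preference $\succeq$ in $D$ has $y_{g,a}\succ y_{g',a'}$ whenever $a<a'$. Color each pair $g<g'$ by a vector in $\{+,-,0\}^s$. Its $a$th entry records whether $y_{g,a}$ is better than, worse than, or tied with $y_{g',a}$ under $\succeq$. There are groups $g_1<\dots<g_6$ whose pairs all have the same color $\varepsilon$.

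For any $\psi$, the outcomes $y_{g_1,\psi(1)},\dots,y_{g_6,\psi(6)}$ are in increasing order, and $\succeq$ induces $\succeq^{\varepsilon,\psi}$ on them. Thus $\mathcal P$ contains every $\succeq^{\varepsilon,\psi}$, and any six outcomes of $H$ have the required property. ∎

Take $r$ large enough for both $s=3$ and $s=4$. It remains to find a failure of equivalence among the preferences $\succeq^{\varepsilon,\psi}$, with four agents when $s=3$ and with three agents when $s=4$. Reversing the labels exchanges the signs $+$ and $-$. So we may assume that $\varepsilon$ has at least as many pluses as minuses.

**Case 1: there is at most one minus.** We give each agent a list of $s-1$ pairs. For $s=3$, the feasible set is $[4]$, we put $A=\{1,2\}$ and $B=\{3,4\}$, and the lists are
$$13\,|\,24,\qquad 23\,|\,14,\qquad 14\,|\,23,\qquad 24\,|\,13.$$
For $s=4$, the feasible set is $[6]$, we put $A=\{1,2,3\}$ and $B=\{4,5,6\}$, and the lists are
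$$14\,|\,25\,|\,36,\qquad 26\,|\,34\,|\,15,\qquad 35\,|\,16\,|\,24.$$
For any distinct feasible $x$ and $y$, some agent has $x$ in an earlier pair than $y$. This is immediate for the first system. In the second, the vectors recording each outcome's place in the three lists are the six permutations of $(1,2,3)$.

If $\varepsilon$ contains a plus, choose $s-1$ tiers that include a plus and no minus. Each agent puts her pairs, in order, into these tiers. If $\varepsilon$ contains no plus, all signs are zero. Each agent then uses all $s$ tiers: she splits her first pair between the first two tiers, with its member of $A$ on top, and gives each later pair its own tier.

In either situation, all feasible outcomes are Pareto optimal. Each agent weakly prefers the member of $A$ to the member of $B$ in each of her pairs, and strictly prefers it in at least one. So the uniform lottery over $A$ dominates the ex-post efficient uniform lottery over $B$.

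**Case 2: there are at least two minuses.** Then $s=4$, with two pluses and two minuses. After reversing the labels if necessary, the first tier has a plus. The first agent puts all outcomes in this tier and obtains $123456$. The second puts $\{3,6\}$ in this tier, $\{1,2,5\}$ in the first minus tier and $\{4\}$ in the second, and obtains $365214$. The third puts $\{1,4,5\}$ and $\{2,3,6\}$ in the two minus tiers and obtains $541632$. This is Example 1. ∎

### 6.4 Proof of Proposition 3

Let $s\in\{3,4\}$, and suppose that $D$ $s$-shatters no set of $r$ outcomes. Constants in this proof depend only on $r$.

Identify a preference with its rank function $\rho$, where $\rho(x)$ is the number of outcomes strictly better than $x$. We will locate the ranks with increasing precision, keeping only $k$ candidate locations for each outcome at every stage. Here
$$k=2\quad\text{if }s=3,\qquad\qquad k=2\max\{3,\alpha(2m)\}\quad\text{if }s=4.$$

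**Lemma 3.** *There is an absolute integer $A$ with the following property. For every $K\le2m$, there is a family of at most $AK$ partitions of $[K]$ into $s$ intervals such that every set of $k+1$ elements of $[K]$ meets all parts of some partition in the family.*

*Proof.* For $s=3$, take the partitions whose middle part is a single element.

For $s=4$, we use a theorem of Alon et al. (2008). A *$k$-chain* is a sequence of $k$ consecutive, disjoint, nonempty intervals of integers. A triple *stabs* the chain if its elements lie in three different intervals. The theorem states that, for an absolute constant $c_0$ and every $k\ge6$, there is a family of at most $c_0K\alpha_{\lfloor k/2\rfloor}(K)$ triples that stabs every $k$-chain in $[K]$. For our $k$, this bound is at most $3c_0K$.

Turn each triple into a partition by cutting $[K]$ immediately after its three elements, and discard triples that contain $K$. Elements $v_0<\dots<v_k$ define the $k$-chain $[v_0,v_1-1],\dots,[v_{k-1},v_k-1]$. A triple that stabs this chain gives a partition with one of the $v_i$ in each part. ∎

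Choose $q$ with $m\le2^q<2m$. For $0\le j\le q$, divide $\{0,\dots,2^q-1\}$ into consecutive intervals of length $2^j$, called *$j$-cells*. A *$j$-description* assigns to each outcome $x$ a set $L_x$ of at most $k$ such cells. It *covers* $\rho$ if $\rho(x)$ lies in a cell of $L_x$ for every $x$. Let $T_j$ be the least number of $j$-descriptions that together cover $D$. We may assume that $D$ is nonempty, so $T_q=1$. We claim that
$$\ln T_j\le\ln T_{j+1}+C_1\,m\,2^{-j}(j+\ln k)^2\qquad(0\le j<q).\tag{1}$$

To prove (1), fix a $(j+1)$-description. Halving its cells gives, for each $x$, a set $P_x$ of at most $2k$ $j$-cells. Let $K=2^{q-j}$, and let $Z$ be the family of partitions of the $K$ $j$-cells given by Lemma 3. Number the parts of each partition from left to right.

The members of $Z$ distribute $P_x$ among their parts in at most $(2k+1)^3$ different ways. Choose one member of $Z$ for each way that occurs, and let $Z_x$ be the set of these representatives. Put $V_z=\{x:z\in Z_x\}$. Then
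$$\sum_{z\in Z}|V_z|\le m(2k+1)^3.\tag{2}$$

For each $z$, every $\rho\in D$ defines a map $V_z\to[s]$ that sends $x$ to the part of $z$ containing the cell of $\rho(x)$. These maps cannot realize all $s^r$ assignments on a set of $r$ outcomes, since $D$ would then $s$-shatter that set. By Lemma 4 in Appendix A, there is a set $\mathcal C_z\subseteq[s]^{V_z}$ with
$$\ln|\mathcal C_z|\le sr\ln^2(|V_z|+1)$$
such that each of these maps differs in every coordinate from some member of $\mathcal C_z$.

Choose one $c_z\in\mathcal C_z$ for each $z$. Obtain $L'_x$ from $P_x$ by deleting, for every $z\in Z_x$, the cells in part $c_z(x)$ of $z$. Then $|L'_x|\le k$. Otherwise $L'_x$ would meet all parts of some member of $Z$, and hence all parts of its representative in $Z_x$, although one of those parts has been deleted. So $(L'_x)_{x\in X}$ is a $j$-description.

Every $\rho\in D$ covered by the original description is covered by one of these new descriptions. It suffices to choose each $c_z$ to differ everywhere from the map defined by $\rho$.

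The function $v\mapsto\ln^2(v+3)$ is increasing and concave for $v\ge0$. Pad the list of the numbers $|V_z|$ with zeros so that it has $AK$ entries. By (2) and Jensen's inequality, the logarithm of the number of choices of $(c_z)_{z\in Z}$ is at most
$$sr\,AK\,\ln^2\!\left(3+\frac{m(2k+1)^3}{AK}\right).$$
Since $K<2m\,2^{-j}$, $m/K\le2^j$ and $k\ge2$, this proves (1).

Let $j_0$ be the least nonnegative integer with $2^{j_0}\ge\ln^2k$. Then $j_0=O(\ln k)$, and
$$\sum_{j\ge j_0}2^{-j}(j+\ln k)^2=O\big(2^{-j_0}(j_0+\ln k)^2\big)=O(1).$$
Summing (1) gives $T_{j^*}\le C_2^m$ for $j^*=\min\{j_0,q\}$. A $j^*$-description covers at most $(k2^{j^*})^m$ rank functions. Therefore
$$|D|\le\big(C_3\,k\ln^2k\big)^m.$$
The two parts of the proposition follow from $k=2$ and $k=O(\alpha(m))$, respectively. ∎

### 6.5 Proof of Proposition 4

Let $m\ge2$, and let $D$ be a domain of rankings such that the two notions of efficiency coincide on $X$ at every three-agent profile. For an ordered pair $e=(a,b)$ of distinct outcomes, let $\delta(e)$ be the fraction of the $(m-2)!$ rankings beginning with $a,b$ that belong to $D$.

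Choose pairs $e_i=(a_i,b_i)$ greedily for as long as possible, each maximizing $\delta$ among the pairs disjoint from the earlier ones. Every pair $e$ meets some $e_i$, and $\delta(e)\le\delta(e_i)$ for the first such $i$. Each $e_i$ meets at most $4(m-1)$ ordered pairs. Hence
$$|D|\le4\,(m-1)!\sum_i\delta(e_i).$$
It suffices to show that $\delta(e_k)<k^{-2}$ for all $k$ above an absolute constant.

Suppose that $\delta(e_k)\ge k^{-2}$, so that $\delta(e_i)\ge k^{-2}$ for all $i\le k$. For distinct $i,j,l\le k$, call $(i,j,l)$ *realized* if some ranking in $D$ begins with $a_i,b_i$ and has
$$a_j\succ b_l\succ a_l\succ b_j.$$

Fix $i$, and take a maximal collection of disjoint index pairs $(j,l)$ for which $(i,j,l)$ is not realized. Let $t$ be its size. In a uniformly random ranking beginning with $a_i,b_i$, the relative orders of disjoint quadruples of other outcomes are independent and uniform. So $\delta(e_i)\le(23/24)^t$, which gives $t=O(\ln k)$. By maximality, at most $4tk$ triples beginning with $i$ are not realized.

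In total, $O(k^2\ln k)$ of the $k(k-1)(k-2)$ triples are not realized. For large $k$, there is therefore a triple whose three cyclic shifts are all realized. Consider the profile of three corresponding rankings.

Each of $a_i,a_j,a_l$ is somebody's best outcome, so it is Pareto optimal in $X$. The outcome $b_i$ could be dominated only by $a_i$, but the ranking realizing $(j,l,i)$ has $b_i\succ a_i$. Thus $b_i$ is Pareto optimal, and so are $b_j$ and $b_l$. On these six outcomes, each ranking alternates between $a$'s and $b$'s, starting with an $a$. The uniform lottery over the $b$'s is therefore ex-post efficient and is dominated by the uniform lottery over the $a$'s, a contradiction. ∎

## References

Alon, N., S. Hanneke, R. Holzman and S. Moran (2021). A theory of PAC learnability of partial concept classes. *Proceedings of FOCS 2021*.

Alon, N., H. Kaplan, G. Nivasch, M. Sharir and S. Smorodinsky (2008). Weak ε-nets and interval chains. *Journal of the ACM* 55(6).

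Aziz, H., F. Brandl and F. Brandt (2015). Universal Pareto dominance and welfare for plausible utility functions. *Journal of Mathematical Economics* 60.

Aziz, H., F. Brandl, F. Brandt and M. Brill (2018). On the tradeoff between efficiency and strategyproofness. *Games and Economic Behavior* 110.

Bogomolnaia, A. and H. Moulin (2001). A new solution to the random assignment problem. *Journal of Economic Theory* 100.

Carroll, G. (2010). An efficiency theorem for incompletely known preferences. *Journal of Economic Theory* 145.

Cibulka, J. and J. Kynčl (2012). Tight bounds on the maximum size of a set of permutations with bounded VC-dimension. *Journal of Combinatorial Theory, Series A* 119. arXiv:1104.5007.

Duddy, C. (2015). Fair sharing under dichotomous preferences. *Mathematical Social Sciences* 73.

Echenique, F., J. Root and F. Sandomirskiy (2022). Efficiency in random resource allocation and social choice. arXiv:2203.06353.

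Fishburn, P. (1997). Acyclic sets of linear orders. *Social Choice and Welfare* 14.

Geneson, J., R. Prasad and J. Tidor (2014). Bounding sequence extremal functions with formations. *Electronic Journal of Combinatorics* 21(3).

Hart, S. and M. Sharir (1986). Nonlinearity of Davenport–Schinzel sequences and of generalized path compression schemes. *Combinatorica* 6.

Moran, S., O. Sharon, I. Tsubari and S. Yosebashvili (2023). List online classification. *Proceedings of COLT 2023*.

Nivasch, G. (2010). Improved bounds and new techniques for Davenport–Schinzel sequences and their generalizations. *Journal of the ACM* 57(3). arXiv:0807.0484.

Raz, R. (2000). VC-dimension of sets of permutations. *Combinatorica* 20.

## Appendix A. A covering lemma

The following argument adapts the disambiguation method of Alon et al. (2021) from two values to $s$ values. Predicting all values but one is an idea familiar from list learning (Moran et al., 2023).

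A family $\mathcal G\subseteq[s]^V$ is *full* on $R\subseteq V$ if its restrictions to $R$ include all maps $R\to[s]$. In particular, it is full on the empty set exactly when it is nonempty.

**Lemma 4.** *Let $s\ge2$ and $|V|=v$. Suppose that $\mathcal F\subseteq[s]^V$ is full on no set of size $r$. Then there is $\mathcal C\subseteq[s]^V$ with $|\mathcal C|\le\exp\big(sr\ln^2(v+1)\big)$ such that every $g\in\mathcal F$ differs in every coordinate from some $c\in\mathcal C$.*

*Proof.* Identify $V$ with $[v]$. For $\mathcal G\subseteq\mathcal F$ and $1\le j\le v+1$, let $\Phi_j(\mathcal G)$ count the subsets of $\{j,\dots,v\}$ on which $\mathcal G$ is full. Then $\Phi_1(\mathcal F)\le(v+1)^r$. For $j\le v$, write $\mathcal G_{j,a}=\{g\in\mathcal G:g(j)=a\}$. We have
$$\sum_{a=1}^s\Phi_{j+1}(\mathcal G_{j,a})\le(s-1)\,\Phi_j(\mathcal G).\tag{3}$$
Indeed, a set $R$ counted between $1$ and $s-1$ times on the left is counted in $\Phi_j(\mathcal G)$. If $R$ is counted $s$ times, then both $R$ and $R\cup\{j\}$ are counted in $\Phi_j(\mathcal G)$, and $s\le2(s-1)$.

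Given $g\in\mathcal F$, construct $c$ as follows. Start with $\mathcal G=\mathcal F$. For $j=1,\dots,v$, let $a$ be the smallest value minimizing $\Phi_{j+1}(\mathcal G_{j,a})$.

- If $g(j)\ne a$, set $c(j)=a$ and leave $\mathcal G$ unchanged.
- If $g(j)=a$, call $j$ a *mistake*. Let $c(j)$ be the smallest value other than $a$, and replace $\mathcal G$ by $\mathcal G_{j,a}$.

The resulting $c$ differs from $g$ everywhere. As the procedure advances, the quantity $\Phi_j(\mathcal G)$ never increases. By (3), each mistake multiplies it by at most $1-1/s$. It remains at least $1$, since $g$ always belongs to $\mathcal G$. Hence there are at most $M=sr\ln(v+1)$ mistakes.

The set of mistakes determines the whole run of the procedure, and so it determines $c$. There are at most $(v+1)^M$ subsets of $[v]$ with at most $M$ elements. Let $\mathcal C$ be the set of maps $c$ obtained as $g$ ranges over $\mathcal F$. ∎
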